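# A SUPERMARTINGALE PROOF OF KUSHNER'S CONVERGENCE THEOREM FOR STOCHASTIC APPROXIMATIONS WITH DISCONTINUOUS DYNAMICS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION and ABSTRACT

The limit points of a stochastic approximation are usually located by comparing its paths with the solutions of an averaged differential equation [1,2]. Kushner [3] carried this out for

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\qquad X_n\in R^r,\quad \sum a_n=\infty,\quad\sum a_n^2<\infty, \tag{1.1}$$

where the noise is correlated and $h$ may be discontinuous. He assumed that the averaged field $\bar h$ has a Liapunov function $V$ which decreases strictly outside a compact set, and imposed growth, mixing and smoothness conditions on conditional expectations of $h$. These are (A1)–(A7) below. His main result, Theorem 1 of [3], says that w.p.1 the iterates are bounded and approach the largest bounded invariant set of $\dot x=\bar h(x)$. If $V_x'\bar h\le0$ everywhere, they approach the zeros of $V_x'\bar h$. We give a simpler proof of this theorem, with no added hypothesis.

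The proof in [3] has four stages. A stopped supermartingale shows that a compact set is recurrent. A maximal inequality over the excursions from this set gives boundedness. The averaging is then repeated to show that sums of the noise terms are small. Finally, the paths are compared with solutions of the differential equation. Later general treatments [4–7] also estimate sums of noise terms and then analyze the paths.

There is a shorter route, by supermartingale convergence alone [8–10]. In the form given by Vidyasagar [10], it proves convergence for martingale difference noise and a single globally stable equilibrium. Bianchi and Rios-Zertuche [11] treat general dynamics by test functions, but they assume boundedness and locate only those limit points near which the iterates spend a substantial fraction of time.

Here the shorter route is made to yield all of Kushner's theorem. One inequality shows that $U(X_n)$ converges for every Liapunov function $U$ in a suitable class. To exclude a point $p$, we write down a function $f\ge0$ with $f(p)>0$ such that $U+f$ is again in the class and decreases at rate at least $f$. Then $f(X_n)$ converges, being the difference of two convergent sequences, and its limit must be zero. No recurrence argument, excursion estimate, bound on noise sums, interpolation of the iterates or converse Liapunov theorem is needed.

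Several ingredients are borrowed. The averaged Liapunov function is that of [3]. Flattening $V$ on a compact set is a standard device; compare [4, Part II, Section 1.9]. Building a Liapunov function by integration along a trajectory goes back to Massera [12], and our integrand resembles the domain-of-dependence test functions used for first order equations [13]. We have not seen the comparison of $U$ with $U+f$ used to locate limit points.

Section 2 contains the whole proof. Section 3 observes that it also covers state dependent noise, under the corresponding hypotheses. Section 4 gives an example which settles an ambiguity in the description of the limit set in [3]. The projected algorithm and the weak convergence results of [3] are not discussed.

## 2. w.p.1 BOUNDEDNESS AND CONVERGENCE FOR (1.1)

**Assumptions.** Put $\delta X_n=X_{n+1}-X_n$. Let $\mathcal F_n$ be generated by $X_0$ and $\{\xi_j,\ j<n\}$, and let $E_n$ be the corresponding conditional expectation. A prime denotes transposition, and $K$ is a constant which may change from line to line. The $C^2$ functions of compact support form the space $\hat C_0^2$. A *test function* is either $V$ or a member of $\hat C_0^2$. Write

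$$Lf(x)=f_x'(x)\bar h(x),\qquad w(x)=1+|LV(x)|.$$

**A1.** *$a_n>0$, $\sum a_n=\infty$, $\sum a_n^2<\infty$, and $h$ is measurable. For each compact $Q$ there are $\alpha_{0n}$ with $|h(x,\xi_n)|\le\alpha_{0n}$ on $Q$ and $\sum a_n^2E\alpha_{0n}^2<\infty$.*

**A2.** *$V\ge0$ is $C^2$, $V_{xx}$ is bounded, and $V(x)\to\infty$ as $|x|\to\infty$. For some $\varepsilon_0>0$ and $\lambda_0<\infty$, we have $LV\le-\varepsilon_0$ outside $Q_0=\{V\le\lambda_0\}$.*

**A3.** *$\bar h$ is locally Lipschitz. For each test function $f$, the series*

$$f_0(x,n)=\sum_{j\ge n}a_jf_x'(x)E_n[h(x,\xi_j)-\bar h(x)]$$

*converges for every $x$. Its partial sums are at most $\alpha_{1n}w(x)$ in absolute value, where $\sum E\alpha_{1n}^2<\infty$.*

**A4.** *$E_n|h(x,\xi_n)|^2\le\alpha_{2n}^2w(x)$, where $a_n\alpha_{2n}^2\to0$ w.p.1.*

**A5.** *$w\le K(1+V)$.*

**A6.** *For each test function $f$, the function $f_0(\cdot,n)$ is differentiable, and $|[f_0(x,n)]_x|\le Ka_nw(x)^{1/2}$.*

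**A7.** *$E_nw(x+sa_nh(x,\xi_n))\le Kw(x)$ for $0\le s\le1$.*

**Remark.** These are the conditions of [3], slightly weakened: we do not ask that $a_{n+1}/a_n$ be bounded or that $\bar h$ be $C^1$. The $\alpha_{1n}$ in (A3) and the $K$ in (A6) may depend on $f$. In [3], the gradient in (A6) is written as a termwise differentiated series, and it is used as the gradient of the sum in equation (2.4) there. As in [3], conditional expectations depending on $x$ are taken in regular versions, and the bounds hold for all $x$ off one null set. Thus $X_n$ may be substituted for $x$.

Let $S$ be the union of the bounded trajectories on $(-\infty,\infty)$ of

$$\dot x=\bar h(x). \tag{2.1}$$

By (A2), $V$ is unbounded in reverse time along any complete trajectory through a point outside $Q_0$. Hence $S\subset Q_0$, and $S$ is the largest bounded invariant set of (2.1).

**Theorem 1.** *Assume (A1)–(A7). Then, w.p.1, $\{X_n\}$ is bounded and $\operatorname{dist}(X_n,S)\to0$. If $LV\le0$ on all of $R^r$, then also $\operatorname{dist}(X_n,\Lambda_0)\to0$ w.p.1, where $\Lambda_0=\{x:LV(x)=0\}$.*

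**Remark.** The only limit theorem to be used is the following form of supermartingale convergence, due to Robbins and Siegmund [9].

> *Let $Y_n,\gamma_n,\beta_n,\zeta_n$ be finite, nonnegative and $\mathcal F_n$-measurable, with*
> $$E_nY_{n+1}\le(1+\gamma_n)Y_n+\beta_n-\zeta_n.$$
> *If $\sum(\gamma_n+\beta_n)<\infty$ w.p.1, then w.p.1 $Y_n$ has a finite limit and $\sum\zeta_n<\infty$.*

It follows directly from Doob's theorem. With $P_n=\prod_{k<n}(1+\gamma_k)$, stop the sequence $Y_n/P_n+\sum_{k<n}(\zeta_k-\beta_k)/P_{k+1}$ when $\sum_{k\le n}\beta_k$ first exceeds $M$. On $\{Y_0\le M\}$ this gives a supermartingale bounded below by $-M$. Now let $M\to\infty$.

**Proof.** Call $U$ *admissible* if $U\ge0$ and $LU\le0$ on $R^r$, and $U=V+g+c$ for some $g\in\hat C_0^2$ and some constant $c$.

*Step 1. If $U$ is admissible, then w.p.1*

$$U(X_n)\ \text{has a finite limit},\qquad\sum a_n|LU(X_n)|<\infty. \tag{2.2}$$

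Note that $U_{xx}$ is bounded and, by (A5), $w\le K(1+U)$. Set $u_n(x)=V_0(x,n)+g_0(x,n)$. By (A3) and dominated convergence, $E_n$ can be applied termwise to the series for $u_{n+1}(X_n)$. The result is the series for $u_n(X_n)$ without its first term, so

$$E_n\big[U_x'(X_n)\delta X_n+u_{n+1}(X_n)-u_n(X_n)\big]=a_nLU(X_n). \tag{2.3}$$

To obtain a nonnegative process, we discard $u_n$ when it is large. Let

$$\rho_n=\sup_x\frac{|u_n(x)|}{1+U(x)},\qquad v_n=u_nI\{\rho_n\le\tfrac12\},\qquad Y_n=1+U(X_n)+v_n(X_n).$$

Since $u_n$ is continuous, $\rho_n$ is $\mathcal F_n$-measurable, and (A3) gives $\sum E\rho_n^2<\infty$. From the definitions,

$$1+U(X_n)\le2Y_n,\qquad|u_n-v_n|\le2\rho_n^2(1+U). \tag{2.4}$$

The increment $Y_{n+1}-Y_n$ is the bracket in (2.3) plus the three terms

$$\begin{aligned}
\Delta_1&=U(X_{n+1})-U(X_n)-U_x'(X_n)\delta X_n,\\
\Delta_2&=v_{n+1}(X_{n+1})-v_{n+1}(X_n),\\
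\Delta_3&=(u_n-v_n)(X_n)-(u_{n+1}-v_{n+1})(X_n).
\end{aligned}$$

Taylor's formula, (A6) and (2.4), respectively, give

$$\begin{aligned}
|\Delta_1|&\le K|\delta X_n|^2,\\
|\Delta_2|&\le Ka_{n+1}|\delta X_n|\int_0^1w(X_n+s\delta X_n)^{1/2}ds\le K|\delta X_n|^2+Ka_{n+1}^2\int_0^1w(X_n+s\delta X_n)\,ds,\\
|\Delta_3|&\le4(\rho_n^2+\rho_{n+1}^2)Y_n.
\end{aligned}$$

By (A7), the last integral has conditional expectation at most $Kw(X_n)\le KY_n$. Therefore, for some constant $K_1$,

$$E_nY_{n+1}\le(1+\gamma_n)Y_n+K_1E_n|\delta X_n|^2-a_n|LU(X_n)|, \tag{2.5}$$

where $\gamma_n=K(a_{n+1}^2+\rho_n^2+E_n\rho_{n+1}^2)$ satisfies $\sum E\gamma_n<\infty$. Put

$$\zeta_n=\tfrac12a_n|LU(X_n)|,\qquad\beta_n=\big(K_1E_n|\delta X_n|^2-\zeta_n\big)^+,\qquad Q=Q_0\cup\operatorname{supp}g.$$

By (A1), $\sum E\beta_nI\{X_n\in Q\}<\infty$. Outside $Q$ we have $|LU|=|LV|\ge\varepsilon_0$, hence $w\le K|LU|$. For $X_n\notin Q$, (A4) thus gives $E_n|\delta X_n|^2\le K(a_n\alpha_{2n}^2)\zeta_n$, so that w.p.1 $\beta_n=0$ for all but finitely many such $n$. Consequently $\sum\beta_n<\infty$ w.p.1.

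The right side of (2.5) is at most $(1+\gamma_n)Y_n+\beta_n-\zeta_n$. Hence w.p.1 $Y_n$ converges and $\sum\zeta_n<\infty$. Since $|Y_n-1-U(X_n)|\le2\rho_nY_n\to0$, (2.2) follows.

*Step 2. Let $U$ be admissible, and let $z(t)$, $0\le t\le T$, solve (2.1), with $T>0$ and $LU(z(0))<0$. Then there is an $f\in\hat C_0^2$ such that*

$$f\ge0,\qquad f(z(T))>0,\qquad L(U+f)\le-f. \tag{2.6}$$

Let $\kappa\ge0$ be a Lipschitz constant for $\bar h$ on a ball containing all points within distance $1$ of the arc. The function $-LU$ is continuous, nonnegative, and positive at $z(0)$. So we can choose a smooth nonincreasing $\chi\ge0$ on $R$ with

$$\chi(0)>0,\qquad\chi=0\ \text{on }[1,\infty),\qquad\chi(|x-z(0)|^2)\le-LU(x)\ \text{ for all }x.$$

Define

$$b(t,x)=e^{-t}\chi\big(e^{2\kappa t}|x-z(t)|^2\big),\qquad f(x)=\int_0^Tb(t,x)\,dt.$$

Then $f$ is smooth, nonnegative, of compact support, and positive at $z(T)$. Writing $z=z(t)$ and differentiating,

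$$b_t+Lb+b=2e^{(2\kappa-1)t}\,\dot\chi\big(e^{2\kappa t}|x-z|^2\big)\Big[\kappa|x-z|^2+(x-z)'\big(\bar h(x)-\bar h(z)\big)\Big].$$

This is $\le0$, because $\dot\chi\le0$ and the bracket is nonnegative when $|x-z|\le1$, while the factor $\dot\chi$ vanishes otherwise. Integration over $[0,T]$ gives

$$Lf+f\le b(0,\cdot)-b(T,\cdot)\le b(0,\cdot)\le-LU,$$

which completes (2.6).

*Step 3. Conclusion.* In Step 2, both $U$ and $U+f$ are admissible. Applying (2.2) to each, we find that w.p.1

$$f(X_n)\ \text{converges},\qquad\sum a_nf(X_n)\le\sum a_n|L(U+f)(X_n)|<\infty.$$

Since $\sum a_n=\infty$, the limit is zero. So w.p.1 the open neighborhood $\{f>0\}$ of $z(T)$ contains no limit point of $\{X_n\}$. For fixed $U$, countably many of these neighborhoods cover all the end points $z(T)$ allowed in Step 2. Hence, off one null set, the solution $x(\cdot)$ of (2.1) starting at any limit point of $\{X_n\}$ satisfies

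$$LU(x(t))=0\quad\text{for every }t\le0\text{ at which it is defined}, \tag{2.7}$$

the case $t=0$ following by continuity.

Now take $U=\phi(V)$, where $\phi$ is $C^2$, $\phi=0$ on $(-\infty,\lambda_0]$, $\dot\phi>0$ on $(\lambda_0,\infty)$, and $\dot\phi=1$ on $[\lambda_0+1,\infty)$. Then $U-V$ is constant outside a compact set. Also $LU=\dot\phi(V)LV$ is zero on $Q_0$ and negative elsewhere. Thus $U$ is admissible, and (2.2) shows that $\{X_n\}$ is bounded w.p.1.

By (2.7), the solution starting at a limit point lies in $Q_0$ for $t\le0$. By (A2), it cannot leave $Q_0$ for $t\ge0$. As $Q_0$ is compact, this solution exists for all time and is bounded, so the limit point is in $S$. Finally, if $LV\le0$ everywhere, then $V$ itself is admissible, and (2.7) at $t=0$ puts every limit point in $\Lambda_0$. A bounded sequence approaches any set containing all its limit points. Q.E.D.

**Remarks on the method.** Without the truncation, $1+U(X_n)+u_n(X_n)$ would be known to be positive only after a random time, which need not be a stopping time. The truncation removes this difficulty at the summable cost $\Delta_3$, and no path has to be altered on a set of small probability.

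Comparison with the differential equation gives information beyond Theorem 1, such as the tracking estimate (2.12) of [3] and chain recurrence of the limit set [6]. We have not reproved those facts.

## 3. STATE DEPENDENT NOISE

The particular form of the series in (A3) served only to establish (2.3). We can therefore assume that identity instead. Let $\{\mathcal F_n\}$ be any filtration for which $X_n$ is $\mathcal F_n$-measurable and $\xi_n$ is $\mathcal F_{n+1}$-measurable.

**Theorem 2.** *Let $\bar h$ be locally Lipschitz. Assume (A1), (A2) and (A5), and assume (A4) and (A7) at $x=X_n$. Suppose that for each test function $f$ there are $\mathcal F_n$-measurable random functions $f_0(\cdot,n)$ which satisfy (A6), the bound $|f_0(x,n)|\le\alpha_{1n}w(x)$ with $\sum E\alpha_{1n}^2<\infty$, and*

$$E_n\big[f_x'(X_n)\delta X_n+f_0(X_n,n+1)-f_0(X_n,n)\big]=a_nLf(X_n). \tag{3.1}$$

*Then the conclusions of Theorem 1 hold.*

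**Proof.** Adding (3.1) for $f=V$ and $f=g$ gives (2.3). The rest of the proof of Theorem 1 uses only the listed properties. Q.E.D.

**Remark.** In Section 4 of [3], $(X_n,\xi_{n-1})$ is Markov. The expectation $E_nh(x,\xi_j)$ in (A3) is replaced by the mean of $h(x,\cdot)$ at time $j$ under the noise process started from $\xi_{n-1}$ with the state frozen at $x$. The Chapman–Kolmogorov equation for the frozen process and the bound on the partial sums give (3.1). So Theorem 2 contains the first assertion of Theorem 3 of [3].

## 4. AN EXAMPLE

A footnote to the theorem in [3] defines invariance as we have done. It then also describes $S$ as the set of limit points of the bounded forward trajectories of (2.1). This second set can be smaller than $S$, and the theorem is false if it is used in place of $S$. The phenomenon is known from the work of Benaïm [6,14]. The following variant of his circle example satisfies all the hypotheses of [3]. It plays no part in the proof above.

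Identify $R^2$ with the complex plane. Let $X_0=1$, $\eta=e^{-i\pi/4}$, $\xi_n=(-1)^n\eta$, and $a_{2k}=a_{2k+1}=\tfrac14(k+1)^{-3/5}$. Put

$$m(x)=\frac{1-|x|^2+i(\operatorname{Im}x)^2}{1+|x|^2},\qquad\bar h(x)=x\,m(x),\qquad h(x,\xi)=x\,(m(x)+\xi).$$

Take $V(x)=|x|^2$. Then $LV=2|x|^2\operatorname{Re}m(x)$, the function $w$ is comparable to $1+|x|^2$, and $|h(x,\xi_n)|\le K|x|$. The partial sums of $\sum_{j\ge n}a_j\xi_j$ have modulus at most $a_n$. These facts give (A1)–(A7). Also $\bar h$ is smooth and $a_{n+1}\le a_n$.

Along a nonzero solution of (2.1), the modulus tends to $1$, and the argument is nondecreasing and cannot cross a multiple of $\pi$. The only limit points of forward trajectories are thus the equilibria $0,1,-1$.

Suppose that $X_n$ approaches this three point set. Since $\delta X_n\to0$, it converges to one of the three points. The limit is not $0$, because $X_n$ never vanishes and $|X_{n+1}|>|X_n|$ near $0$. So $\pm X_n\to1$ for one choice of sign. Then $\theta_n=\arg(\pm X_n)\to0$ and $m(X_n)\to0$. Write $a=a_{2k}$ and expand the logarithms, using $-\eta^2=i$. For large $k$,

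$$\begin{aligned}
\theta_{2k+2}-\theta_{2k}&=\operatorname{Im}\big[\log(1+am(X_{2k})+a\eta)+\log(1+am(X_{2k+1})-a\eta)\big]\\
&=a\operatorname{Im}[m(X_{2k})+m(X_{2k+1})]+a^2(1+o(1))\ \ge\ \tfrac14a\,\theta_{2k}^2+\tfrac12a^2.
\end{aligned}$$

Summing gives both $\sum a_{2k}\theta_{2k}^2<\infty$ and $-\theta_{2k}\ge\frac12\sum_{j\ge k}a_{2j}^2\ge c\,k^{-1/5}$ for large $k$, with $c>0$. These are incompatible, since $\sum k^{-3/5}k^{-2/5}=\infty$. Hence $X_n$ does not approach $\{0,1,-1\}$. By Theorem 1 it does approach $S$, which here is the closed unit disc.
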